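# Exact computation of the distance to generic compact algebraic sets: one dual bound suffices up to $\mathbb R^8$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrier proved that the dual bound for the distance from a point $u$ to a quadratically constrained set is exact when the dual maximum is attained at an interior point. He treated polynomial systems by rewriting them as quadratic ones. We ask whether one such rewriting, namely one order of the sum-of-squares hierarchy, can close the duality gap for all $u$ at once. For a compact set in $\mathbb R^n$ defined by $p<n$ generic equations of any degrees $\ge2$, the answer is yes if $n\le 8$. If $n\ge9$, one order suffices on each compact set that avoids a semi-algebraic set of codimension at least $9$. Both numbers are sharp, already for seven quadratic equations. We give no estimate of the order.

**Résumé.** Pour un compact de $\mathbb R^n$ défini par $p<n$ équations génériques de degrés $\ge 2$, un seul ordre de la hiérarchie des sommes de carrés fournit la distance exacte en tout point si $n\le8$. Pour tout $n\ge9$, cette propriété est fausse sur un ouvert non vide de systèmes quadratiques.

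**AMS Subject Classification.** 90C46, 90C22, 14P10.

**Keywords and phrases:** Distance, dual bound, polynomial systems, sums of squares, versal deformations.

## 1. Introduction

Collision tests and exclusion algorithms need the distance from many points to one fixed set
$$S=\{x\in\mathbb R^n \mid f_i(x)=0,\ 1\le i\le p,\quad g_j(x)\le0,\ 1\le j\le q\}.$$
One would therefore like a single convex program, depending on $u$ only through its objective, whose value is
$$d(u,S)^2=\min_{x\in S}\|x-u\|^2 .$$

For quadratic constraints, Ferrier [5] studied the Lagrangian dual bound $m(u)\le d(u,S)^2$. His main theorem gives equality when the dual maximum is attained at multipliers that make the Lagrangian strictly convex. This hypothesis forces the nearest point to be unique, so it cannot hold for all $u$ unless $S$ is convex.

For polynomial constraints he passes to an equivalent quadratic system. Taking one unknown for each monomial of degree at most $r$ gives dual bounds
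$$m_r(u)\le m_{r+1}(u)\le d(u,S)^2 .$$
These are the bounds of Lasserre's hierarchy [9], with slack variables for the inequalities (Section 2.1). Each is the value of a semidefinite program.

Later work describes the gap in several situations. For quadratic equations, $m$ is exact near the regular points of $S$ [3], and the region of exactness is studied in [4]. On compact sets, Nie [11] obtained finite convergence for a fixed objective under the classical non-degeneracy conditions and the archimedean assumption. Kriel and Schweighofer [8] obtained a common order for families of objectives whose minimizers are interior, uniformly separated and uniformly non-degenerate. These conditions fail when nearest points merge, as they do at the ends of the medial axis of an ellipse.

Scheiderer proved that a common order exists on compact non-singular curves [14]. On compact non-singular surfaces each objective has its own exact order [13]. However, from dimension two on, there is no bound depending only on the variety and the degree of the objective [12]. These results do not decide whether one order computes the distance to a given set of dimension at least two.

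Fix $1\le p<n$ and $d_1,\dots,d_p\ge2$. Let $\mathcal F$ be the space of systems $f=(f_1,\dots,f_p)$ with $\deg f_i\le d_i$, and let $S(f)=\{x\in\mathbb R^n\mid f(x)=0\}$. *Generic* means outside a proper algebraic subset of $\mathcal F$. Our main result is the following.

**Theorem 1.1.** *Let $f\in\mathcal F$ be generic, and suppose that $S=S(f)$ is compact and non-empty.*

- *If $n\le8$, there is an $r$ such that $m_r(u)=d(u,S)^2$ for every $u\in\mathbb R^n$.*
- *If $n\ge9$, there is a closed semi-algebraic set $Z$, with $\dim Z\le n-9$, such that for each compact $U\subset\mathbb R^n\setminus Z$ there is an $r$ with $m_r(u)=d(u,S)^2$ on $U$.*

*In both cases the dual maximum is attained.*

Thus, for $n\le8$, the hypothesis on $u$ disappears after one finite reformulation. The restriction on $n$ is necessary.

**Theorem 1.2.** *Let $n\ge9$ and $p\le n-2$. Suppose either that $p\ge7$ and $d_1=\dots=d_7=2$, or that $d_1\ge6$ is even. Then for all $f$ in a non-empty open subset of $\mathcal F$:*

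- *$S=S(f)$ is compact and non-empty;*
- *there is a non-empty manifold of dimension $n-9$ consisting of points $u_0$ such that no $m_r$ equals $d(\cdot,S)^2$ on a neighborhood of $u_0$.*

Theorem 1.1 rests on a criterion, Theorem 2.4, which allows inequalities and requires no genericity. Corollary 3.2 treats compact domains and unbounded algebraic sets. Section 4.4 shows that genericity is needed even for smooth convex surfaces in $\mathbb R^3$.

Several ingredients come from earlier work. The passage from local to global certificates is an analytic counterpart of Scheiderer's use of the local-global principle in [14]. Obtaining uniform degrees from positive definite polynomial matrices is an idea of Helton and Nie [6]. Degenerate minima of small codimension were classified by Vasil'ev [17]. Our dimension count, which works in every degree $\ge 2$, is modelled on Mather's argument for generic projections [10].

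## 2. Dual problem

### 2.1. Definitions and notations

Let $X=(x,s)\in\mathbb R^N$ with $N=n+q$, and put
$$h=(f_1,\dots,f_p,\ g_1+s_1^2,\dots,g_q+s_q^2),\qquad V=\{X\in\mathbb R^N\mid h(X)=0\}.$$
The set $S$ is the projection of $V$, and $V$ is compact if $S$ is. If $q=0$, then $V=S$. A point of $V$ is *regular* if the gradients of the $h_j$ are independent there.

Let $\mathcal C_r$ be the cone of polynomials
$$\sum_iG_i^2+\sum_jK_jh_j,\qquad \deg G_i\le r,\quad \deg(K_jh_j)\le2r,$$
and define
$$m_r(u)=\sup\{\gamma\mid \|x-u\|^2-\gamma\in\mathcal C_r\}.$$

For $2r\ge\max\deg h_j$, this is the Lagrangian dual bound of a quadratic system. The unknowns are $Y_\alpha$, $1\le|\alpha|\le r$. The equations form a basis of the polynomials of degree $\le2$ in $Y$ which, for $Y_\alpha=X^\alpha$, take the form $\sum K_jh_j$ with $\deg (K_jh_j)\le 2r$. The objective remains $\|x-u\|^2$. The two bounds agree because a non-negative quadratic polynomial is a sum of squares of affine functions. When all constraints have degree two, $m_1=m$.

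Let $a$ be a regular point at which a polynomial $\varphi$ attains its minimum on $V$. Let $c$ be the corank of the Hessian of $\varphi|_V$ at $a$. The splitting lemma gives analytic coordinates $(y,w)$ on $V$, centred at $a$, with $y\in\mathbb R^c$ and
$$\varphi-\varphi(a)=\rho(y)+\|w\|^2 .$$
The germ $\rho$ is non-negative and has order at least three, hence at least four. Let $\rho_4$ be its part of degree four.

**Definition 2.1.** The minimizer $a$ is *mild* if it is regular and one of the following holds:

- $c=0$;
- $c=1$ and $a$ is an isolated minimizer, that is, $\rho\not\equiv0$;
- $c=2$ and the binary form $\rho_4$ has four distinct complex roots.

For $\xi$ in the kernel of the Hessian, $\rho_4(\xi)$ is the least coefficient of $t^4$ in $\varphi(\beta(t))$, over analytic arcs $\beta$ in $V$ with $\beta(0)=a$ and $\beta'(0)=\xi$. Only the $4$-jets of the arcs matter. Hence $\rho_4$ is intrinsic, and mildness is a semi-algebraic condition on $(h,\varphi,a)$.

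### 2.2. Classical results

Write $\mathcal O=\mathbb R\{y\}$ for the ring of real analytic germs in the coordinates under consideration, and $\mathcal M$ for its maximal ideal. Let $J(\psi)$ be the ideal generated by the partial derivatives of $\psi\in\mathcal O$. We use the following theorems; for the first three see [1, Part I].

**(T1) Finite determinacy.** If $\mathcal M^{l+1}\subset\mathcal M^2J(\psi)$, then every germ congruent to $\psi$ modulo $\mathcal M^{l+1}$ becomes $\psi$ after an analytic change of coordinates.

**(T2) Versality.** Let $e_1,\dots,e_\mu$ span $\mathcal O/J(\psi)$, and let $\Psi(y,t)$ be analytic with $\Psi(y,0)=\psi(y)$. There are analytic germs $Y(y,t)$ and $\tau(t)$, with $Y(y,0)=y$ and $\tau(0)=0$, such that
$$\Psi(Y(y,t),t)=\psi(y)+\sum_i\tau_i(t)e_i(y).$$

**(T3) Preparation.** In the same situation, the $e_i$ generate $\mathbb R\{y,t\}/(\partial_y\Psi)$ as an $\mathbb R\{t\}$-module.

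**(T4) Hilbert's theorem [7].** A non-negative polynomial in one variable, or of degree at most four in two variables, is a sum of three squares of polynomials.

**(T5) Matrix Positivstellensatz ([15], with [16]).** If $V$ is compact and a symmetric polynomial matrix $H$ is positive definite on $V$, then $H=B^TB+\sum_jh_jB_j$ for some polynomial matrices $B,B_j$.

### 2.3. Properties of the dual bound

To bound degrees uniformly we work with sequences, and denote limits by the index $\infty$. Let $\mathcal P$ be the ring of convergent sequences of real polynomials of bounded degree. For $b\in\mathbb R^N$, let $\mathcal R_b$ be the ring of sequences of functions that are holomorphic and uniformly convergent on a common complex neighborhood of $b$, and real at real points. We freely shrink this neighborhood and discard finitely many terms.

An element of $\mathcal R_b$ whose limit is non-zero at $b$ is a unit. By the Cholesky formulas, a symmetric matrix over $\mathcal R_b$ whose limit is positive definite at $b$ has the form $B^TB$ over $\mathcal R_b$.

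**Proposition 2.2.** *Let $\varphi=(\varphi_\nu)\in\mathcal P$, with every $\varphi_\nu\ge0$ on $V$. Let $a$ be a mild minimizer of $\varphi_\infty$ with $\varphi_\infty(a)=0$. After passing to a subsequence:*

(i) *$\varphi\equiv\sum_i\sigma_i^2$ modulo $(h)$ in $\mathcal R_a$, for finitely many $\sigma_i\in\mathcal R_a$;*

(ii) *for $1\le l\le N$, the ideal $(\sigma,h)$ of $\mathcal R_a$ contains a sequence $\chi_{a,l}$ of monic polynomials in $X_l$, of a fixed degree $\mu\ge 1$, converging to $(X_l-a_l)^\mu$.*

*Proof.* Since $h$ is part of a coordinate system at $a$, congruence modulo $(h)$ means equality on $V$ near $a$. We may therefore work on $V$.

(i) There are coordinates in which $\varphi_\infty=P(y)+\|w\|^2$, where $P=0$ if $c=0$, $P=y^{2e}$ if $c=1$, and $P=\rho_4$ if $c=2$.

Only the last case needs an argument. The form $\rho_4$ is non-negative and has simple roots, so it is positive definite. Its partial derivatives are coprime cubics. Their six products with the quadratic monomials are independent, and therefore span the quintic forms. Thus $\mathcal M^5\subset\mathcal M^2J(\rho_4)$, and (T1) applies.

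In each case, $\mathcal O/J(\varphi_\infty)$ is spanned by the polynomials in $y$ of degree at most $\deg P$, or by the constants if $c=0$. Apply (T2), taking the coefficients of the polynomial as parameters. We get
$$\varphi_\nu=P_\nu(y_\nu)+\|w_\nu\|^2,$$
where the coordinates $(y_\nu,w_\nu)$ converge holomorphically to $(y,w)$. Moreover $P_\nu\to P$, and $P_\nu$ lies in the space of polynomials just described.

The $P_\nu$ are non-negative on a fixed ball about $0$. If $c\ge1$, they are also positive outside this ball for large $\nu$, because $P$ is a positive definite form. By (T4), each is a sum of three squares. The coefficients of the polynomials being squared are bounded, so they converge along a subsequence. This proves (i).

(ii) Apply (T3) to the same family, with a basis $e_1,\dots,e_\mu$ of $\mathcal O/J(\varphi_\infty)$. On these generators, multiplication by $X_l-a_l$ is represented by an analytic matrix $M(t)$, and $M(0)$ is nilpotent. By the Cayley–Hamilton theorem,
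$$\det\big((X_l-a_l)I-M(t)\big)$$
lies in the ideal generated by the partial derivatives along $V$ of the family. Substitute $t=\varphi_\nu-\varphi_\infty$ to obtain $\chi_{a,l}$. By (i), the partial derivatives of $\varphi|_V$ lie in $(\sigma)$. □

The next proposition glues these local certificates without losing control of the degree.

**Proposition 2.3.** *Let $V$ be compact and let $E$ be a finite-dimensional space of polynomials. Suppose that $\varphi_\infty\in E$ has minimum $0$ on $V$ and that all its minimizers are mild. Then there is an $r$ such that $\mathcal C_r$ contains every element of $E$ that is non-negative on $V$ and close enough to $\varphi_\infty$.*

*Proof.* Otherwise there are $\varphi_\nu\to\varphi_\infty$ in $E$, non-negative on $V$, with $\varphi_\nu\notin\mathcal C_\nu$. We show that a subsequence lies in a single $\mathcal C_r$.

Mild minimizers are isolated, so the set $A$ of zeros of $\varphi_\infty$ on $V$ is finite. Apply Proposition 2.2 at each of them, and put $\chi_l=\prod_{a\in A}\chi_{a,l}$. The common complex zeros of the $\chi_{l,\infty}$ form a finite grid $\Lambda\subset\mathbb R^N$ containing $A$.

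*Step 1: certificates near the grid.* For a small fixed $\varepsilon>0$, the sequence
$$\tilde\varphi=\varphi-\varepsilon\sum_l\chi_l^2$$
is a sum of squares modulo $(h)$ in $\mathcal R_b$ for every $b\in\Lambda$. There are three cases.

- If $b\notin V$, some $h_j$ is a unit.
- If $b\in V\setminus A$, then $\tilde\varphi_\infty(b)>0$, so $\tilde\varphi$ is a square.
- If $b\in A$, write $\chi\equiv M\sigma$ with a matrix $M$ over $\mathcal R_b$. Then $\tilde\varphi\equiv\sigma^T(I-\varepsilon M^TM)\sigma$, and the middle matrix has the form $B^TB$ for small $\varepsilon$.

We thus have an identity of convergent holomorphic sequences
$$\tilde\varphi=\sum_i\tilde\sigma_i^2+\sum_jk_jh_j$$
near $\overline D_1\times\dots\times\overline D_N$. Here $D_l$ is a union of small disjoint discs centred at the roots of $\chi_{l,\infty}$.

*Step 2: interpolation.* Put $\omega_l=\chi_l^3$. For large $\nu$, all roots of $\omega_{l,\nu}$ lie in $D_l$. Omitting $\nu$, the tensor-product Hermite interpolant at these roots, counted with multiplicity, is
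$$\Pi k(X)=\frac1{(2\pi i)^N}\int_{\partial D_1\times\dots\times\partial D_N}k(\zeta)\prod_{l}\frac{\omega_l(\zeta_l)-\omega_l(X_l)}{\omega_l(\zeta_l)(\zeta_l-X_l)}\,d\zeta .$$
By this formula and conjugation symmetry, $G_i=\Pi\tilde\sigma_i$ and $K_j=\Pi k_j$ belong to $\mathcal P$.

By Leibniz's rule, the functions with zero interpolation data form an ideal. Hence
$$\tilde\varphi-\sum_iG_i^2-\sum_jK_jh_j$$
has zero data, and its remainder after successive division by $\omega_1,\dots,\omega_N$ is zero. Division by monic polynomials of fixed degree is continuous, so this expression equals $\sum_lW_l\chi_l^3$ with $W_l\in\mathcal P$. Therefore
$$\varphi=\mathbf G^TH\mathbf G+\sum_jK_jh_j, \tag{2.1}$$
where $\mathbf G$ is the column of the $G_i$ and the $\chi_l$, and
$$H=\operatorname{diag}(1,\dots,1,\ \varepsilon+W_1\chi_1,\dots,\varepsilon+W_N\chi_N).$$

*Step 3: positivity on all of $V$.* For any $C\ge0$, identity (2.1) remains true with $H$ replaced by
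$$H^C=H+C\big(\|\mathbf G\|^2I-\mathbf G\mathbf G^T\big).$$
The added matrix is positive semi-definite. On $A$, the matrix $H_\infty$ is positive definite. At a point of $V\setminus A$ we have $\mathbf G_\infty^TH_\infty\mathbf G_\infty=\varphi_\infty>0$. So $H_\infty$ is positive on $\mathbb R\mathbf G_\infty$, the kernel of the added matrix, and $H^C_\infty$ is positive definite at that point for large $C$. By compactness, one $C$ works on all of $V$.

The $H^C_\nu$ lie in a finite-dimensional space of symmetric polynomial matrices. In this space choose a simplex with $H_\infty^C$ in its interior, so small that its vertices are positive definite on $V$. Apply (T5) to the vertices and take convex combinations. For large $\nu$ this gives
$$H_\nu^C=B_\nu^TB_\nu+\sum_jh_jB_{j,\nu}$$
with degrees bounded independently of $\nu$. By (2.1), these $\varphi_\nu$ lie in a single $\mathcal C_r$, a contradiction. □

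**Theorem 2.4.** *Let $S$ be compact and non-empty, and let $U\subset\mathbb R^n$ be compact. Suppose that, for every $u\in U$, all minimizers of $\|x-u\|^2$ on $V$ are mild. Then there is an $r$ such that $m_r=d(\cdot,S)^2$ on a neighborhood of $U$, with the dual maximum attained.*

*Proof.* The polynomial $\|x-u\|^2-d(u,S)^2$ depends continuously on $u$ and has minimum $0$ on $V$. Apply Proposition 2.3 at each point of $U$ and extract a finite subcover. □

## 3. Generic systems

To control large $u$, we compactify the family of objectives. For $v=(v_0,v')$ in the unit sphere $\mathbb S^n\subset\mathbb R\times\mathbb R^n$, put
$$\varphi_v(x)=v_0\|x\|^2-2\,v'\cdot x .$$
We use the same notation for vectors that are not of unit length.

### 3.1. The exceptional set

Compactness of $S(f)$ is not needed in this subsection.

**Proposition 3.1.** *For generic $f\in\mathcal F$, every point of $S(f)$ is regular, and the semi-algebraic set*
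$$Z(f)=\{v\in\mathbb S^n\mid \varphi_v\text{ has a global minimizer on }S(f)\text{ that is not mild}\}$$
*has dimension at most $n-9$. In particular, it is empty if $n\le8$.*

*Proof.* We use standard facts on semi-algebraic sets [2]. Regularity follows from Sard's theorem by varying the constant terms. From now on we consider only systems whose real zeros are all regular.

*Step 1: stratification.* On $W=\{(f,v)\mid v\in Z(f)\}$, choose semi-algebraically a minimizer $a$ that is not mild. It has one of four types:

- (I) $c=1$ and $\rho\equiv0$;
- (II) $c\ge3$;
- (III) $c=2$ and $\rho_4$ is the square of a positive definite quadratic form;
- (IV) $c=2$ and $\rho_4$ vanishes on a real line, which we also choose semi-algebraically.

Partition $W$ into finitely many semi-algebraic analytic manifolds on which these choices are analytic, and on which the type, the corank and the sign of $v_0$ are constant. By Sard's theorem, a generic $f$ is a regular value of the projection of every stratum to $\mathcal F$.

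Fix such an $f$ and a point $(f,v)$ of a stratum $W'$. Let $\delta$ be the dimension of the fibre of $W'$ over $f$. It suffices to prove $\delta\le n-9$.

For $t=(f_t,v_t)\in W'$ near $(f,v)$, the splitting lemma with parameters gives an analytic family of charts $\Gamma_t$ of $S(f_t)$, centred at the chosen minimizers, with
$$\varphi_{v_t}\circ\Gamma_t-\gamma_t=\rho_t(y)+\|w\|^2,\qquad f_t\circ\Gamma_t=0. \tag{3.1}$$
Here $\gamma_t$ is the minimum value. After a linear change of $y$, analytic in $t$, we may assume that $\rho_{t,4}=\|y\|^4$ in type (III), and that the chosen line is $y_1=0$ in type (IV). We omit $t$ at the base point. A dot denotes a derivative along a tangent vector to $W'$ at that point.

*Step 2: an algebra of dimension at least ten.* Let $\mathcal N$ be the maximal ideal of $\mathbb R\{y\}$. Define an ideal $L$ as follows.

| Type | $L$ | $\dim\mathbb R\{y\}/L$ | $J(\rho)$ is spanned modulo $L$ by |
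|---|---|---|---|
| (I) | $\mathcal N^{10}$ | $10$ | $0$ |
| (II) | $\mathcal N^3$ | $\binom{c+2}2\ge10$ | $0$ |
| (III) | $\mathcal N^5$ | $15$ | $\partial_1\rho,\ \partial_2\rho$ and the three $y_iy_j(y_1^2+y_2^2)$ |
| (IV) | $y_1^2\mathcal N^2+y_1\mathcal N^4+\mathcal N^6$ | $13$ | $\partial_1\rho,\ \partial_2\rho,\ y_2\partial_1\rho$ |

Only the last row needs comment. Non-negativity forces $y_1^2$ to divide $\rho_{t,4}$, and it forces the coefficient of $y_2^5$ in $\rho_t$ to vanish. Thus $\rho_t\in L$. It follows that
$$\partial_1\rho\in y_1\mathcal N^2+\mathcal N^4,\qquad \partial_2\rho\in y_1^2\mathcal N+y_1\mathcal N^3+\mathcal N^5 .$$
Hence $y_1\partial_1\rho$, $\mathcal N^2\partial_1\rho$ and $\mathcal N\partial_2\rho$ lie in $L$, as required.

Let $I\subset\mathbb R\{y,w\}$ be generated by $L$, $J(\rho)$ and the coordinates $w$. By the table, $\mathcal A=\mathbb R\{y,w\}/I$ satisfies
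$$10\le\dim\mathcal A<\infty .$$
In all four types, $\dot\rho\in L$. Also $\varphi_v-\gamma\in I$: in type (III) this follows from Euler's identity, and in the other types $\rho\in L$.

*Step 3: variation of the equations.* Along $S(f)$ near $a$, write
$$\nabla\varphi_v=\sum_i\lambda_i\nabla f_i+\theta,$$
with $\lambda_i$ analytic and $\theta$ tangent to $S(f)$. The components of $\theta$ lie in $J(\varphi_v|_{S(f)})\subset I$. Differentiating both identities in (3.1) therefore gives
$$\sum_i\lambda_i\dot f_i\equiv\varphi_{\dot v}-\dot\gamma \pmod I. \tag{3.2}$$

Some $\lambda_i$ is a unit. Otherwise $\nabla\varphi_v(a)=0$, so $\varphi_v=v_0\|x-a\|^2+\text{const}$ with $v_0\ne0$, and the corank would be zero.

Let $\mathcal A_j$ be the image in $\mathcal A$ of the polynomials in $x$ of degree at most $j$. The right side of (3.2) belongs to $\mathcal A_1$. Indeed, if $v_0\ne0$, then $\varphi_v-\gamma\in I$ shows that the class of $\|x\|^2$ lies in $\mathcal A_1$. If $v_0=0$, then $\dot v_0=0$ by the choice of strata.

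Since $f$ is a regular value, $\dot f$ can be chosen arbitrarily. As $d_i\ge2$, we obtain $\lambda_i\mathcal A_2\subset\mathcal A_1$. Taking $\lambda_i$ to be a unit and comparing dimensions gives $\mathcal A_2=\mathcal A_1$. So $\mathcal A_1$ is stable under multiplication by the $x_j$. Polynomials map onto $\mathcal A$, and hence $\mathcal A_1=\mathcal A$.

Consequently the kernel of
$$\operatorname{span}(1,x_1,\dots,x_n,\|x\|^2)\longrightarrow\mathcal A$$
has dimension at most $n+2-10$. This kernel contains $\varphi_v-\gamma$. By (3.2), it also contains $\varphi_{\dot v}-\dot\gamma$ for every vector $(0,\dot v)$ tangent to the fibre. Since $\dot v\perp v$, these polynomials span a space of dimension $\delta+1$. Thus $\delta\le n-9$. □

### 3.2. Exactness

*Proof of Theorem 1.1.* Take $f$ as in Proposition 3.1.

If $n\le8$, Proposition 2.3 applies to every member of the continuous family $\varphi_v-\min_S\varphi_v$, $v\in\mathbb S^n$. By compactness of the sphere, one cone $\mathcal C_r$ contains the whole family. The polynomial $\|x-u\|^2-d(u,S)^2$ is a positive multiple of the member with $v=(1,u)/\|(1,u)\|$, so it lies in $\mathcal C_r$.

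If $n\ge9$, let $Z$ be the closure of the set of $u$ for which this $v$ lies in $Z(f)$. Then $\dim Z\le n-9$, and Theorem 2.4 applies to every compact set disjoint from $Z$. □

For $n\le8$ the proof also covers $v_0\le0$. The same order therefore computes the largest distance from $u$ to a point of $S$, and the minimum of every linear function on $S$.

**Corollary 3.2.** *Let $2\le n\le8$.*

(i) *Let $g$ be a generic polynomial of a given degree $\ge2$, and suppose that $S=\{g\le0\}$ is compact and non-empty. Then one $m_r$ equals $d(\cdot,S)^2$ on all of $\mathbb R^n$.*

(ii) *Let $f\in\mathcal F$ be generic, with $S(f)$ non-empty but possibly unbounded, and let $U$ be compact. After adding the constraint $\|x\|^2\le R^2$ with $R$ large enough, one $m_r$ equals $d(\cdot,S(f))^2$ on $U$.*

*Proof.* (i) Apply Proposition 3.1 to the equation $g=0$. All points of $V=\{g+s^2=0\}$ are then regular. Let $(a,s)$ minimize $\varphi_v$ on $V$.

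If $\nabla\varphi_v(a)=0$, then $\varphi_v=v_0\|x-a\|^2+\text{const}$ with $v_0>0$. The minimizer is isolated and has corank at most one.

Otherwise $g(a)=0$ and the Lagrange multiplier is positive. Choose coordinates $(\xi,-g)$ on $\mathbb R^n$ at $a$. On $V$ we then have $\varphi_v=\varphi_v|_{g=0}(\xi)+s^2e$, with $e$ a positive unit. The minimizer is mild because $a$ is a mild minimizer on $\{g=0\}$. We conclude as in the proof of Theorem 1.1.

(ii) Choose $R$ so that all nearest points to points of $U$ lie in the open ball. Over these points, $V\to S(f)$ is a local analytic isomorphism. Proposition 3.1 and Theorem 2.4 give the result. □

## 4. Examples with a gap at every order

In this section $q=0$, and $\mathbb R^2$ is identified with $\mathbb C$.

### 4.1. Five nearest points

The obstruction comes from five nearest points that merge. On a circle of radius $\varrho$ through them, the objective varies by order $\varrho^5$, while a certificate of bounded degree allows only $\varrho^6$.

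**Proposition 4.1.** *Let $S$ be compact and let $(u_\nu)$ be bounded. Let $\Gamma_\nu$ be maps from a fixed disc about $0\in\mathbb C$ into $S$, bounded in $C^3$, and let $0<\varrho_\nu\to0$. Suppose that the function*
$$\|\Gamma_\nu(z)-u_\nu\|^2-d(u_\nu,S)^2$$
*vanishes at the vertices of a regular pentagon inscribed in the circle $|z|=\varrho_\nu$. Suppose also that its maximum on this circle is at least $\kappa\varrho_\nu^5$, for a fixed $\kappa>0$. Then, for every $r$, we have $m_r(u_\nu)<d(u_\nu,S)^2$ for all large $\nu$.*

*Proof.* Suppose that equality holds for infinitely many $\nu$. For these $\nu$,
$$\|x-u_\nu\|^2-d(u_\nu,S)^2+\varrho_\nu^6=\|G_\nu(x)\|^2\quad\text{on }S,$$
where $G_\nu$ is a vector of polynomials of degree at most $r$.

Let $e$ be any unit vector. The functions $e\cdot G_\nu$ are uniformly bounded on $S$ and lie in a fixed finite-dimensional space. They therefore agree on $S$ with polynomials of degree at most $r$ with uniformly bounded coefficients. Taylor's formula gives
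$$e\cdot G_\nu\big(\Gamma_\nu(\varrho_\nu \exp(i\vartheta))\big)=T(\vartheta)+O(\varrho_\nu^3),$$
uniformly in $e$ and $\nu$, where $T$ is a trigonometric polynomial of degree at most two.

At the five vertices, the left side is at most $\varrho_\nu^3$ in absolute value. Discrete Fourier inversion at five equally spaced angles then gives $T=O(\varrho_\nu^3)$ everywhere. Hence $\|G_\nu\circ\Gamma_\nu\|^2=O(\varrho_\nu^6)$ on the circle, which contradicts the lower bound $\kappa\varrho_\nu^5$. □

We now show that this configuration can survive perturbation of the equations. The model is
$$F(z)=|z|^4+\operatorname{Re}z^5,\qquad F_z=2z\bar z^2+\tfrac52z^4,\qquad F_{\bar z}=2z^2\bar z+\tfrac52\bar z^4 .$$
It has three properties.

(a) *$\mathcal M^6\subset\mathcal M^2J(F)$.* Modulo $\mathcal M^7$, the ideal $\mathcal M^3J(F)$ contains every monomial of degree six divisible by $z\bar z$. The identity $z^2F_z-z\bar zF_{\bar z}=\frac52(z^6-z\bar z^5)$ and its conjugate supply the other two. Nakayama's lemma gives the inclusion.

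(b) *The ten germs $1$, $|z|^2$, $\operatorname{Re}z^j$, $\operatorname{Im}z^j$ $(1\le j\le4)$ form a basis of $\mathcal O/(J(F)+\mathcal M^5)$.* Indeed, modulo $\mathcal M^5$, the complexification of $J(F)$ is spanned by $F_z$, $F_{\bar z}$, $z^3\bar z$, $z^2\bar z^2$ and $z\bar z^3$.

(c) *Together with $\operatorname{Re}z^5$ and $\operatorname{Im}z^5$, these germs span $\mathcal O/J(F)$.* Indeed, the monomials of degree five divisible by $z\bar z$ lie in $J(F)+\mathcal M^6=J(F)$.

The same statements hold for $F(z)+\|w\|^2$.

**Proposition 4.2.** *Let $f^*\in\mathcal F$ satisfy the following conditions.*

(H1) *The sets $S(f)$, for $f$ near $f^*$, lie in a fixed ball.*

(H2) *The function $\|x\|^2$ has a unique minimizer $a$ on $S(f^*)$, and $a$ is regular.*

(H3) *In some chart of $S(f^*)$ at $a$, the germ $\psi=\|x\|^2-\|a\|^2$ is congruent to $F(z)+\|w\|^2$ modulo $\mathcal M^6$.*

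(H4) *The functions $1,x_1,\dots,x_n$ span $\mathcal O/(J(\psi)+\mathcal M^5)$.*

*Then the conclusions of Theorem 1.2 hold for all $f$ near $f^*$.*

*Proof.* By (a) and (T1), we may assume equality in (H3); condition (H4) does not depend on the chart. The implicit function theorem extends the chart analytically to the sets $S(f)$. In particular, these sets are non-empty, and they are compact by (H1).

By (c) and (T2), for $t=(f,u)$ near $t^*=(f^*,0)$ there is an analytic family of charts $\Gamma_t$ of $S(f)$ such that
$$\|\Gamma_t(z,w)-u\|^2=\gamma+|z|^4+\operatorname{Re}(\alpha z^5)+\tau_0|z|^2+\operatorname{Re}\sum_{j=1}^4\tau_jz^j+\|w\|^2. \tag{4.1}$$
Here $\gamma\in\mathbb R$, $\alpha\in\mathbb C$ and $\tau\in\mathbb R\times\mathbb C^4=\mathbb R^9$ are analytic in $t$, with $\alpha(t^*)=1$ and $\tau(t^*)=0$.

Fix a small $\delta<1/4$, and let $B=\{|z|\le\delta,\ \|w\|\le\delta\}$. For $t$ close enough to $t^*$ we have $1/2\le|\alpha|\le2$. By (H1) and (H2), all points of $S(f)$ nearest to $u$ then lie in $\Gamma_t(B)$.

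Differentiate (4.1) with respect to $u_i$ at $t^*$. The vector $\partial_{u_i}\Gamma_t$ is tangent to $S(f^*)$, so
$$-2x_i\equiv\partial_{u_i}\gamma+(\partial_{u_i}\tau_0)|z|^2+\operatorname{Re}\sum_{j=1}^4(\partial_{u_i}\tau_j)z^j \pmod{J(\psi)+\mathcal M^5}.$$
By (b) and (H4), the matrix $\partial\tau/\partial u$ has rank nine. Hence, for each $f$ near $f^*$, the equation $\tau(f,u)=0$ defines near $0$ a non-empty manifold of dimension $n-9$. Each of its points $u_0$ is a limit of points $u_\nu$ with
$$\tau(f,u_\nu)=(-s_\nu,0,0,0,0),\qquad 0<s_\nu\to0 .$$

For $u=u_\nu$, the minimum of (4.1) on $B$ is attained with $w=0$ and $|z|=\varrho_\nu$, where $\varrho_\nu$ minimizes
$$\varrho^4-|\alpha|\varrho^5-s_\nu\varrho^2\quad\text{on }[0,\delta].$$
This minimum is negative, so $0<\varrho_\nu^2<2s_\nu$. On the circle $|z|=\varrho_\nu$, $w=0$, the objective exceeds $d(u_\nu,S(f))^2$ by exactly
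$$|\alpha|\varrho_\nu^5+\operatorname{Re}(\alpha z^5).$$
This vanishes on a regular pentagon and has maximum at least $\varrho_\nu^5$. Proposition 4.1 shows that no $m_r$ is exact on a neighborhood of $u_0$. □

To prove Theorem 1.2, it remains to construct $f^*$. Write $x=(z_1,z_2,z_3,z_4,x_9,\dots,x_n)\in\mathbb C^4\times\mathbb R^{n-8}$, and let $a$ be the ninth coordinate vector. Put
$$\eta=(z_2-z_1^2,\ z_3-z_1z_2,\ z_4-z_2^2,\ x_{10},\dots,x_n)\in\mathbb R^{n-3}.$$
In both cases of the theorem we take
$$f_1^*=\|x\|^2-1-\Phi,\qquad f_i^*=\eta_{i-1}\quad(2\le i\le p),$$
with $\Phi(a)=0$ and $\nabla\Phi(a)=0$. Then $a$ is regular, and $\psi=\Phi$ on $S(f^*)$. The functions $z=z_1$ and $w=(\eta_p,\dots,\eta_{n-3})$ are coordinates on $S(f^*)$ at $a$.

If (H3) holds in these coordinates, up to multiplying $w$ by a unit, then (H4) follows. Indeed, modulo $J(\psi)+\mathcal M^5$ we have $w\equiv0$, $|z|^4\equiv0$ and $\Phi\equiv0$. Therefore
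$$z_j\equiv z^j\quad(1\le j\le4),\qquad x_9\equiv1-\tfrac12|z|^2,$$
and (b) applies. It is thus enough to check (H1)–(H3).

### 4.2. Quadratic case

Let $p\ge7$ and $d_1=\dots=d_7=2$. Take
$$\Phi=\tfrac12|z_2|^2+\operatorname{Re}(z_2z_3)+2\Big(|z_3|^2+|z_4|^2+(x_9-1)^2+\sum_{j\ge10}x_j^2\Big).$$

The quadratic parts of $f_2^*,\dots,f_7^*$ vanish together only if $z_1=z_2=0$. On that subspace the quadratic part of $f_1^*$ is $-\|x\|^2$. So the seven quadratic parts have no common real zero on the unit sphere, which gives (H1).

The polynomial $\Phi$ is a positive definite form in $(z_2,z_3,z_4,x_9-1,x_{10},\dots,x_n)$. Since $z_1^2=z_2$ on $S(f^*)$, it vanishes there only at $a$. This gives (H2).

Finally, on $S(f^*)$ we have $z_j=z^j$ and
$$x_9-1\equiv\tfrac12(\|w\|^2-|z|^2)\pmod{\mathcal M^4}.$$
Hence
$$\Phi\equiv F(z)+\|w\|^2\big(2-|z|^2+\tfrac12\|w\|^2\big)\pmod{\mathcal M^6}.$$
Multiplying $w$ by the square root of the last factor gives (H3).

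### 4.3. Polynomial systems

Let $d_1\ge6$ be even and $1\le p\le n-2$. Take
$$\Phi=F(z_1)+|z_1|^6+\|\eta\|^2+\|x-a\|^{d_1}.$$
The leading form of $f_1^*$ is negative definite, which gives (H1). Since $F(z)+|z|^6\ge0$, we have $\Phi>0$ except at $a$, which gives (H2). Condition (H3) is immediate. This completes the proof of Theorem 1.2. □

### 4.4. A convex surface in $\mathbb R^3$

Symmetry can produce the obstruction in low dimension. Let $x=(z,x_3)$ and $a=(0,1)$, and consider
$$S=\Big\{\|x\|^6=1+3\varepsilon\big(F(z)+\|x-a\|^6\big)\Big\}.$$
For small $\varepsilon>0$, this surface is regular and $C^2$-close to the unit sphere, so it bounds a strictly convex body. The point $a$ is its only point nearest to the origin. In the chart $z$ at $a$,
$$\|x\|^2=1+\varepsilon F(z)+O(|z|^6),\qquad x_3=\sqrt{1-|z|^2+\varepsilon|z|^4}+O(|z|^5).$$

Take $u=(0,-s)$ with $s\downarrow0$. The quadratic part of $\|x-u\|^2$ in this chart is $-s|z|^2$, so $a$ is not a nearest point. The nearest points tend to $a$ and are permuted by the rotation through $2\pi/5$. Their $z$-coordinates therefore contain a regular pentagon of radius $\varrho\to0$.

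On the circle $|z|=\varrho$, the objective equals
$$\text{const}+\varepsilon\operatorname{Re}z^5+O(s\varrho^5+\varrho^6).$$
Its oscillation is at least $\varepsilon\varrho^5$ for small $s$. By Proposition 4.1, no $m_r$ is exact on a neighborhood of the origin. So genericity cannot be replaced by regularity in Theorem 1.1.

## 5. Conclusion

For a generic compact algebraic set in $\mathbb R^n$ with $n\le8$, one quadratic equivalent system has no duality gap at any point. The reason is that, with at most eight parameters, every degenerate minimum reduces to a case of Hilbert's theorem. With nine parameters, five nearest points can merge in a way that persists under perturbation and defeats every fixed order.

The proof is by compactness and gives no estimate of the order, which may depend on the system. Theorem 1.2 concerns the bounds $m_r$ and does not exclude semidefinite programs of another kind. For several inequalities, or for mixed constraints, Theorem 2.4 still applies, but we have not determined the generic threshold.
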